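# Christoffel Words and the Limits of Alphabet Reduction for Unions of Regular Patterns without Adjacent Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A *block* of a regular pattern is a maximal run of constant symbols. Let $Q$ be a set of at most $k$ regular patterns without adjacent variables, over $s\ge2$ constant symbols and with non-erasing substitutions. Taketa et al. proved a length-two test for $s\ge k+2$: if $L(Q)$ contains the set $S_2(p)$ of instances of $p$ under substitutions of length at most two, then one member of $Q$ generalizes $p$. In this paper, we determine how far the bound $k+2$ can be lowered by confining the blocks of $Q$ to a set $W$, with no restriction on the blocks of $p$. Suppose first that $W$ contains all single symbols. Then the test is valid for $s=k+1$ if and only if $W$ contains no Christoffel word of length at least two. Compactness with respect to containment holds for $s=k+1$ if and only if $W$ contains no string $a^jb$ or $ab^j$ with $a\neq b$ and $j\ge1$. Next, let $W$ be arbitrary. For $s\le k$, the largest upper density of a set $W$ that gives compactness is exactly $(1-1/s)^2$. For fixed $0<\delta<1$, the least $s$ for which the test is valid with some $W$ of upper density at least $\delta$ is $\sqrt{k}/(1-\sqrt{\delta})$, up to an additive constant depending only on $\delta$. We also determine all sets of length-two substitutions for which the key lemma of Taketa et al. holds.

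**key words:** *Regular Pattern Language, Compactness with respect to Language Containment, Characteristic Set, Christoffel Word, Lower Bound*

## 1. Introduction

Patterns describe languages by means of constant symbols and variable symbols [1]. In a *regular pattern* no variable is repeated. Its language $L(p)$ consists of the strings obtained by substituting non-empty constant strings for the variables. For example, if $a,b$ are constants and $x,y,z$ are variables, then $xaabybz$ is a regular pattern. Its *blocks*, the maximal runs of constants, are $aab$ and $b$. No two of its variables stand next to each other, and such a pattern is called a *non-adjacent variable* (NAV) regular pattern. We write $p\preceq q$ if $p$ results from $q$ by substituting non-empty patterns for variables.

Let $Q$ be a set of at most $k$ regular patterns over $s$ constant symbols, and let $L(Q)$ be the union of their languages. Let $S_n(p)$ be the part of $L(p)$ obtained by substitutions of length at most $n$. The learning of unions from positive data [2] leads to the comparison of three statements:

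$$\text{(i) } S_2(p)\subseteq L(Q),\qquad \text{(ii) } p\preceq q \text{ for some } q\in Q,\qquad \text{(iii) } L(p)\subseteq L(Q).$$

Statement (ii) always implies (iii), and (iii) implies (i). The implication from (iii) to (ii) is called *compactness*. We call the stronger implication from (i) to (ii) *2-testability*. Arimura and Shinohara [3] obtained compactness for $s\ge 2k+1$. Sato et al. [4] stated 2-testability for $s\ge 2k-1$ and $k\ge3$. Taketa et al. [5] corrected that proof, and showed that $s\ge k+2$ suffices for NAV regular patterns. No smaller bound holds for the whole NAV class.

A mild restriction on the patterns thus halves the required alphabet. In this paper, we ask how much more can be saved, and which patterns must be given up. We require the blocks of $Q$ to belong to a set $W$, and leave $p$ unrestricted, as in Definition 3 of [5].

The first further symbol costs very few blocks. The counterexamples in Example 2 and Proposition 4 of [5] use, after renaming symbols, the blocks

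$$ab,\qquad aabab,\qquad aabababaabababab.$$

All three are Christoffel words. We prove that, if $W$ contains all single symbols, Christoffel words are exactly the blocks that must be removed to obtain 2-testability over $k+1$ symbols. For compactness alone, exactly the blocks $a^jb$ and $ab^j$ must be removed (Theorem 2). The same analysis gives the best possible form of the key Lemma 11 of [5] (Theorem 1).

The second further symbol costs a positive proportion of all blocks. If $s\le k$, compactness forces $W$ to have upper density at most $(1-1/s)^2$, and this value is attained (Theorem 3). On the other hand, giving up any fixed positive proportion of the blocks allows 2-testability over $O(\sqrt k)$ symbols. We prove a lower bound that matches this construction up to an additive constant (Theorem 4). Table 1 collects the thresholds.

**Table 1** The least alphabet size $s\ge2$ for sets of at most $k$ NAV regular patterns with blocks in $W$. Here $0<\delta<1$ and $\gamma=1-\sqrt\delta$.

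| Allowed blocks $W$ | 2-testability | Compactness |
|---|---|---|
| All strings [5] | $k+2$ | $k+2$ |
| All except $a^jb$ and $ab^j$ ($a\ne b$, $j\ge1$) | $k+2$ | $k+1$ |
| All except Christoffel words | $k+1$ | $k+1$ |
| Best $W$ of upper density $1$ | $k+1$ | $k+1$ |
| Best $W$ of upper density at least $\delta$ | $\sqrt k/\gamma+O_\delta(1)$ | $\min\{k+1,\lceil 1/\gamma\rceil\}$ |

Mukouchi [6] showed that $L(p)\subseteq L(q)$ is equivalent to $p\preceq q$ for regular patterns over at least three symbols. The strings $a^jb$ and $ab^j$ are known exceptions over two symbols. Chandgotia et al. [7, Proposition 3.5 and Remark 3.6] showed that no other single forbidden word gives a reducible shift space. Their result is the counterpart of the compactness statement of Theorem 2 for $k=1$. Mousawi and Zilles [8] also single out these blocks in their study of erasing relational patterns. The conjugacy property of Christoffel words that we use is due to Pirillo [9]; see [10] for the general theory. To our knowledge, neither its role in compactness nor the density bounds have appeared before.

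The paper proceeds as follows. In Sect. 2, we reduce the problem to occurrences of single blocks. In Sect. 3, we analyze substitutions of length two. Section 4 treats $k+1$ constant symbols, and Sect. 5 treats smaller alphabets.

## 2. Preliminaries

### 2.1 Basic Definitions and Notations

Throughout, $\Sigma$ is an alphabet with $\sharp\Sigma=s\ge2$, $X$ is an infinite set of variables disjoint from $\Sigma$, and $k\ge1$. For a string $w$, we write $w[i]$ for its $i$-th symbol and $w[i..j]$ for $w[i]\cdots w[j]$. The latter is the empty string $\varepsilon$ if $i>j$.

All patterns are non-empty and regular, and all substitutions are non-erasing. The pattern $p\{x:=r\}$ results from $p$ by replacing $x$ with $r$. Variables newly introduced by a substitution are understood not to occur in $p$. We write $p\sqsubseteq Q$ if $p\preceq q$ for some $q\in Q$. For a constant string $p$, this means $p\in L(Q)$.

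Let $\mathcal{RP}^k$ be the class of non-empty sets of at most $k$ regular patterns. For $W\subseteq\Sigma^+$, let $\mathcal N^k(W)$ consist of those $Q\in\mathcal{RP}^k$ whose members are NAV and have all their blocks in $W$.

**Definition 1:** A class $\mathcal C\subseteq\mathcal{RP}^k$ is *$n$-testable* if $S_n(p)\subseteq L(Q)$ implies $p\sqsubseteq Q$ for every regular pattern $p$ and every $Q\in\mathcal C$. It is *compact* if $L(p)\subseteq L(Q)$ implies $p\sqsubseteq Q$ for all such $p$ and $Q$.

An $n$-testable class is $(n+1)$-testable and compact. For $s\ge3$, this notion of compactness agrees with Definition 3 of [5], by Mukouchi's result. All our counterexamples use an NAV pattern $p$, so the theorems remain true if $p$ is required to be NAV.

### 2.2 Reduction to a Single Block

A *context* is a pair $(U,V)$ of strings over $\Sigma\cup X$. For $w,z\in\Sigma^+$, we say that $w$ *hits* $z$ in this context if some occurrence of $w$ in $UzV$ shares a position with the displayed $z$. The next lemma is a form of the standard leftmost matching argument.

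**Lemma 1:** Let $p=UxV$ and $q$ be regular patterns, and let

$$Z=\{z\in\Sigma^+\mid UzV\preceq q \text{ and } Ux_1\cdots x_{|z|}V\not\preceq q\}.$$

(i) If $Z\neq\emptyset$, then one block of $q$ hits every $z\in Z$ in the context $(U,V)$.

(ii) If $q$ is NAV and $p\not\preceq q$, then $Z=\{z\in\Sigma^+\mid UzV\preceq q\}$.

**Proof.** (i) Write $q=w_0X_1w_1\cdots X_rw_r$, where the $X_i$ are the maximal runs of variables. Only $w_0$ and $w_r$ may be empty. A pattern $T$ satisfies $T\preceq q$ if and only if it has an *embedding* of $q$. By this we mean a sequence $(e_0,\dots,e_r)$ such that $w_i$ occurs in $T$ immediately after the first $e_i$ symbols, and

$$e_0=0,\qquad e_r+|w_r|=|T|,\qquad e_i\ge e_{i-1}+|w_{i-1}|+|X_i|\quad(1\le i\le r).$$

Let $z\in Z$ and let $e$ be an embedding in $UzV$. Some $w_i$ meets $z$, since otherwise $e$ would be an embedding in $Ux_1\cdots x_{|z|}V$. Let $h(z,e)$ be the least such $i$. Choose a pair $(z^*,e^*)$ for which this index takes its maximum value $h$. Under $e^*$, the strings $w_0,\dots,w_{h-1}$ lie inside $U$.

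For any pair $(z,e)$, put $e'_i=\min\{e_i,e^*_i\}$ for $i<h$, and $e'_i=e_i$ for $i\ge h$. The displayed conditions are preserved. Hence $e'$ is an embedding in $UzV$ that places $w_0,\dots,w_{h-1}$ inside $U$. Thus $h(z,e')\ge h$, and equality holds by maximality. Therefore $w_h$ hits $z$.

(ii) Suppose that $Ux_1\cdots x_nV=q\theta$. The images of distinct variables of $q$ are separated by constants, so $x_1\cdots x_n$ lies in the image of one variable. Replacing it there by $x$ gives $p\preceq q$, a contradiction. □

**Lemma 2:** Let $W,R\subseteq\Sigma^+$. Suppose that, for every context and every choice of at most $k$ strings from $W$, some $z\in R$ is hit by none of them. Then $\mathcal N^k(W)$ is compact. If all strings in $R$ have length at most $n$, then $\mathcal N^k(W)$ is $n$-testable.

**Proof.** Let $Q\in\mathcal N^k(W)$ and $p\not\sqsubseteq Q$. If $p$ contains a variable $x$, then Lemma 1 and the hypothesis give $z\in R$ with $p\{x:=z\}\not\sqsubseteq Q$. Repeating this for all variables produces a constant string outside $L(Q)$. □

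### 2.3 A Word Equation for Christoffel Words

**Definition 2:** Let $a,b\in\Sigma$ be distinct, and let $\ell,n$ be coprime integers with $0<\ell<n$. The corresponding *Christoffel word* is the string $v$ of length $n$ given by

$$v[i]=\begin{cases} b&\text{if } (i\ell \bmod n)<\ell,\\ a&\text{otherwise.}\end{cases}$$

For $\ell=1$ and $\ell=n-1$ we obtain $a^{n-1}b$ and $ab^{n-1}$. We call these words *elementary*.

Both orders of any two symbols are allowed, and single symbols are not counted as Christoffel words. There are $s(s-1)\varphi(n)$ Christoffel words of each length $n\ge2$, where $\varphi$ is Euler's function.

The word $v$ has the form $aub$, where $u$ is a palindrome. Indeed, for $1<i<n$, replacing $i$ by $n+1-i$ replaces the residue $r\equiv i\ell$ by $\ell-r$. Since $r\not\equiv0,\ell$, this does not change the symbol.

The following is Pirillo's characterization [9] in the form that we need. We include a proof.

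**Proposition 1:** Let $v=aub\in\Sigma^n$, where $a,b\in\Sigma$, and read the indices of $v$ modulo $n$.

(i) Suppose that $0<t<n$ and

$$v[i+t]=v[i]\quad\text{for all } i\not\equiv0,1 \pmod n. \tag{1}$$

Then either $v[t]v[t+1]=ba$, or $v[t]v[t+1]=ab$ and $v$ is a Christoffel word.

(ii) If $v$ is a Christoffel word, then $v$ occurs in $u\,ab\,u$.

**Proof.** (i) The cyclic shift $v[1+t]\cdots v[n+t]$ contains each symbol as often as $v$ does, and it agrees with $v$ at positions $2,\dots,n-1$. Hence $v[t]v[t+1]\in\{ab,ba\}$. Suppose that it is not $ba$. Then $a\ne b$, $v[t]=a$ and $v[t+1]=b$.

Let $r\ge1$ be least such that $rt\equiv0$ or $rt\equiv1$. By Eq. (1), $v[jt]=a$ for $1\le j\le r$. Since $v[0]=b$, we have $rt\equiv1$. Thus $t$ and $r$ are coprime to $n$, and $r<n$. Moreover, $v[(r+1)t]=v[t+1]=b$, so Eq. (1) gives $v[jt]=b$ for $r<j\le n$.

Put $\ell=n-r$. If $i\equiv jt$ with $1\le j\le n$, then $i\ell\bmod n=n-j$. This is less than $\ell$ exactly when $j>r$. Hence $v$ is a Christoffel word.

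(ii) Choose $t$ with $t\ell\equiv-1$. Adding $t$ to $i$ lowers the residue of $i\ell$ by one. This changes the symbol exactly when $i\ell\equiv0$ or $i\ell\equiv\ell$, that is, when $i\equiv0$ or $i\equiv1$. Hence $bua$ is a cyclic shift of $v$, and $v$ occurs in $(bua)(bua)$. Since $v\ne bua$, the occurrence uses neither the first nor the last symbol. □

## 3. Substitutions of Length Two

### 3.1 The Strings Hit by One Block

Fix a context $(U,V)$. Let $H(w)$ be the set of strings in $\Sigma^2$ that $w$ hits. A *cross* is a set of the form $b\Sigma\cup\Sigma a$, where $a,b\in\Sigma$ may be equal. If $k\le s$, any $k$ crosses leave at least $(s-k)^2$ strings of $\Sigma^2$ uncovered.

**Definition 3:** A *kernel* of $(U,V)$ is a Christoffel word $aub$ such that $au$ is a suffix of $U$ and $ub$ is a prefix of $V$.

A context has at most one kernel. Indeed, $u$ is a palindrome, so the reversal of $U$ begins with $ua$, while $V$ begins with $ub$. The first mismatch between these two strings determines $u$, $a$ and $b$.

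**Lemma 3:** Let $w\in\Sigma^+$, and suppose that $H(w)$ is not contained in a cross. Then the context has a kernel $aub$, and

$$H(w)\subseteq b\Sigma\cup\Sigma a\cup\{ab\}.$$

Moreover, $w$ equals the kernel or is elementary. In particular, $w$ is a Christoffel word.

**Proof.** Let $m=|w|$. Call $i\in\{0,\dots,m\}$ an *alignment* if $w[1..i-1]$ is a suffix of $U$ and $w[i+2..m]$ is a prefix of $V$. This places positions $i$ and $i+1$ of $w$, where they exist, on the substituted string. The set $H(w)$ is the union of the contributions of all alignments. Alignment $0$ contributes $\Sigma w[1]$, alignment $m$ contributes $w[m]\Sigma$, and any other alignment $i$ contributes the single string $w[i]w[i+1]$.

If $i$ and $i+d$ are alignments with $d>0$, then comparing both with $U$ and $V$ gives

$$w[j]=w[j+d]\quad\text{for } 1\le j\le m-d,\ j\notin\{i,i+1\}. \tag{2}$$

By hypothesis, there are at least two alignments. Let $f$ be the least and $g$ the greatest. Put

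$$n=g-f,\qquad v=w[f+1..g],\qquad a=v[1],\qquad b=v[n].$$

The contribution of $f$ lies in $\Sigma a$, and that of $g$ lies in $b\Sigma$.

*Claim* 1. Every alignment $f+t$ with $0<t<n$ satisfies Eq. (1) and contributes $ab$ or $ba$.

*Proof of Claim* 1. Equation (2) for $f$ and $f+t$ gives $v[j]=v[j+t]$ for $2\le j\le n-t$. Equation (2) for $f+t$ and $g$ gives $v[j]=v[j+t-n]$ for $n-t<j<n$. Together these are Eq. (1), so Proposition 1 (i) applies. (*End of Proof of Claim* 1)

The asserted inclusion follows. Since $H(w)\not\subseteq b\Sigma\cup\Sigma a$, we have $a\ne b$, and some alignment $f+t$ with $0<t<n$ contributes $ab$. Fix this $t$. By Proposition 1 (i), $v=aub$ is a Christoffel word. Alignment $g$ shows that $au$ is a suffix of $U$, and alignment $f$ shows that $ub$ is a prefix of $V$. Thus $v$ is the kernel.

*Claim* 2. If $f>0$, then $t=n-1$ and $w[f]=a$. If $g<m$, then $t=1$ and $w[g+1]=b$.

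*Proof of Claim* 2. Let $f>0$. Equation (2) for $f+t$ and $g$ gives $w[f]=v[n-t]$. If $t\ne n-1$, this symbol is $v[n]=b$ by Eq. (1). Then $f$ contributes only $ba$, and $H(w)\subseteq b\Sigma\cup\Sigma b$, a contradiction. Hence $t=n-1$ and $w[f]=v[1]=a$.

Let $g<m$. Equation (2) for $f$ and $f+t$ gives $w[g+1]=v[n+1-t]$. If $t\neq1$, this symbol is $v[1]=a$ by Eq. (1). Then $g$ contributes only $ba$, and $H(w)\subseteq a\Sigma\cup\Sigma a$, a contradiction. Hence $t=1$ and $w[g+1]=v[n]=b$. (*End of Proof of Claim* 2)

There are now four cases.

- $f=0$ and $g=m$: Then $w=v$.
- $f>0$ and $g=m$: Both $m-1$ and $m$ are alignments, and Eq. (2) gives $w=a^{m-1}b$.
- $f=0$ and $g<m$: Both $0$ and $1$ are alignments, and Eq. (2) gives $w=ab^{m-1}$.
- $f>0$ and $g<m$: Then $n=2$ and $H(w)=\{aa,ab,bb\}\subseteq a\Sigma\cup\Sigma b$, contrary to the hypothesis. □

### 3.2 Forcing Sets

**Definition 4:** A set $D\subseteq\Sigma^2$ is *$k$-forcing* if the following holds for every regular pattern $p$ containing $x$ and every $Q\in\mathcal{RP}^k$: if $p\{x:=z\}\sqsubseteq Q$ for all $z\in D$, then $p\{x:=x_1x_2\}\sqsubseteq Q$.

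The lemma of [4] refuted in [5] asserted that certain sets of three strings are $1$-forcing. Lemma 11 of [5] states that $\Sigma^2$ is $k$-forcing when $s=k+2$. The next theorem decides the question for all $D$, $k$ and $s$.

**Theorem 1:** A set $D\subseteq\Sigma^2$ fails to be $k$-forcing if and only if there are symbols $a_1,b_1,\dots,a_k,b_k\in\Sigma$, not necessarily distinct, such that

$$D\subseteq\{a_1b_1\}\cup\bigcup_{i=1}^k(b_i\Sigma\cup\Sigma a_i). \tag{3}$$

**Proof.** Suppose that $p=UxV$ and $Q$ show that $D$ is not $k$-forcing. By Lemma 1 (i), $D$ is covered by at most $k$ sets $H(w)$ in the context $(U,V)$. By Lemma 3, each of them lies in a cross or in $b\Sigma\cup\Sigma a\cup\{ab\}$, where $aub$ is the unique kernel. This gives Eq. (3).

Conversely, assume Eq. (3). We use the nested strings of Sato et al. [4], defined by $u_1=\varepsilon$ and $u_{i+1}=u_ib_ia_iu_i$. Put $u=u_{k+1}$. For $1\le i\le k$, the string $u_{i+1}$ is both a prefix and a suffix of $u$. Hence $u=U_ib_ia_iu_i=u_ib_ia_iV_i$ for some $U_i,V_i\in\Sigma^*$. Define

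$$p=uxu,\qquad q_i=U_i\,y\,a_iu_ib_i\,y'\,V_i\quad(1\le i\le k).$$

For a pattern $r$, we have $p\{x:=r\}\preceq q_i$ if and only if $a_iu_ib_i$ occurs in $a_iu_i\,r\,u_ib_i$. This holds if $r$ begins with $b_i$, if $r$ ends with $a_i$, or if $i=1$ and $r=a_1b_1$. It fails for $r=x_1x_2$. Hence $D$ is not $k$-forcing. □

At the threshold of [5], almost all strings of length two are needed.

**Corollary 1:** If $s=k+2$, then every $k$-forcing set has at least $s^2-5s$ elements.

**Proof.** Let $D$ be $k$-forcing and put $M=\Sigma^2\setminus D$. Suppose that some $a'b'\in M$ satisfies $\sharp(M\cap a'\Sigma)\ge3$ and $\sharp(M\cap\Sigma b')\ge4$. Choose $b\notin\{a',b'\}$ with $a'b\in M$, and then $a\notin\{a',b',b\}$ with $ab'\in M$. List $\Sigma\setminus\{a,a'\}$ as $b_1,\dots,b_k$ with $b_1=b$. List $\Sigma\setminus\{b,b'\}$ as $a_1,\dots,a_k$ with $a_1=a$. Then Eq. (3) holds, a contradiction.

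Thus each element of $M$ lies in a set $a'\Sigma$ with at most two elements of $M$, or in a set $\Sigma b'$ with at most three. Hence $\sharp M\le5s$. □

## 4. Compactness over $k+1$ Constant Symbols

In this section, we determine the blocks that prevent the bound $k+2$ from being lowered by one.

**Lemma 4:** Let $s=k+1$, and let $F\subseteq\Sigma^+$ consist of at most $k$ strings, none of which is elementary. In every context, some $z\in\Sigma^2\cup\Sigma^3$ is hit by no member of $F$.

**Proof.** Call a context *full* if the members of $F$ together hit all of $\Sigma^2$ in it. Since $k$ crosses do not cover $\Sigma^2$, Lemma 3 shows that a full context has a kernel $aub\in F$. The palindrome $u$ is non-empty, because $ab$ is elementary. Hence, in a full context, the last symbol of the left part equals the first symbol of the right part.

We may assume that the given context $(U,V)$ is full. Let $aub\in F$ be its kernel. By Lemma 3, each other $w\in F$ has $H(w)$ inside a cross $K_w$. These crosses and $b\Sigma\cup\Sigma a$ together cover $\Sigma^2\setminus\{ab\}$. They cannot cover $\Sigma^2$, so no $K_w$ contains $ab$. In particular, no such $w$ is a suffix of $Ua$ or a prefix of $bV$. The same is true of the kernel, which ends with $b$ and begins with $a$.

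Let $c$ be the symbol with which $U$ ends and $V$ begins.

- $c\ne a$: The context $(Ua,V)$ is not full, so some $z'\in\Sigma^2$ is not hit in it. No member of $F$ is a suffix of $Ua$. Therefore $az'$ is not hit in $(U,V)$.
- $c=a$: Then $c\neq b$, so $(U,bV)$ is not full. In the same way, some $z'b$ with $z'\in\Sigma^2$ is not hit in $(U,V)$. □

Conversely, every Christoffel word yields a counterexample. The case $v=ab$ and $k=2$ of the next lemma is Example 3 of [5].

**Lemma 5:** Let $s=k+1$ and let $v=aub$ be a Christoffel word. Define

$$p_v=y\,au\,x\,ub\,y',\qquad Q_v=\{yvy'\}\cup\{ycy'\mid c\in\Sigma\setminus\{a,b\}\}.$$

Then $\sharp Q_v=k$, $p_v\not\sqsubseteq Q_v$ and $S_2(p_v)\subseteq L(Q_v)$. If $v$ is elementary, then $L(p_v)\subseteq L(Q_v)$.

**Proof.** We have $\sharp Q_v=s-1=k$. The blocks of $p_v$ are shorter than $v$ and contain only $a$ and $b$. Hence $p_v\not\sqsubseteq Q_v$.

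Let $z\in\Sigma^+$. If $z$ contains a symbol $c\notin\{a,b\}$, then $p_v\{x:=z\}\preceq ycy'$. For $z\in\{a,b\}^+$, it suffices to find $v$ in $au\,z\,ub$. This is immediate if $z$ begins with $b$ or ends with $a$. The only other string of length at most two is $z=ab$, to which Proposition 1 (ii) applies.

Finally, let $z\in\{a,b\}^+$ have any length. If $v=a^jb$, then the first $b$ in $au\,z\,ub$ is preceded by $a^j$. If $v=ab^j$, then the last $a$ is followed by $b^j$. □

From these lemmas, we obtain the first main theorem.

**Theorem 2:** Let $\Sigma\subseteq W\subseteq\Sigma^+$.

(i) $\mathcal N^k(W)$ is 2-testable if and only if either $s\ge k+2$, or $s=k+1$ and $W$ contains no Christoffel word.

(ii) $\mathcal N^k(W)$ is compact if and only if either $s\ge k+2$, or $s=k+1$ and $W$ contains no elementary Christoffel word. In these cases it is 3-testable.

The sufficiency statements hold without the assumption $\Sigma\subseteq W$.

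**Proof.** If $s\ge k+2$, then $k$ crosses leave at least four strings of $\Sigma^2$ uncovered. By Lemma 3 and the uniqueness of the kernel, $k$ blocks hit at most one string outside suitable $k$ crosses. If $s=k+1$ and no block is a Christoffel word, the blocks hit nothing outside $k$ crosses, which leave at least one string uncovered. In both cases, Lemma 2 gives 2-testability. If $s=k+1$ and $W$ contains no elementary word, Lemmas 4 and 2 give 3-testability.

For $s=k+1$, the necessity of both conditions follows from Lemma 5. For $s\le k$, take $p=axa$ with $a\in\Sigma$, and $Q=\{ycy'\mid c\in\Sigma\}$. Then $L(p)\subseteq L(Q)$ and $p\not\sqsubseteq Q$, so the class is not compact. □

The characteristic set property extends to patterns with adjacent variables.

**Corollary 2:** Let $s\ge k+1$, and let $Q\in\mathcal{RP}^k$ have no Christoffel word as a block. Then $S_2(p)\subseteq L(Q)$ implies $L(p)\subseteq L(Q)$ for every regular pattern $p$.

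**Proof.** Let $p\theta$ be a constant string outside $L(Q)$, and suppose that $|\theta(x)|\ge3$ for a variable $x$ of $p$. Write $p\theta=U\theta(x)V$ accordingly. Then $Ux_1x_2V\not\sqsubseteq Q$. By Lemmas 1 (i) and 3, the strings $z\in\Sigma^2$ with $UzV\in L(Q)$ lie in $k$ crosses. Hence $\theta(x)$ can be replaced by a string of length two without entering $L(Q)$. Repeating this gives an element of $S_2(p)\setminus L(Q)$. □

**Example 1:** Let $s=k+1$, and let $v$ be a non-elementary Christoffel word, such as $aabab$. By Lemma 5, $S_2(p_v)\subseteq L(Q_v)$. By Theorem 2 (ii) with $W=\Sigma\cup\{v\}$, we have $S_3(p_v)\not\subseteq L(Q_v)$. Thus the hypothesis on the blocks cannot be dropped from Corollary 2.

**Remark:** Example 4 of [5] claims a failure of compactness with $k=3$ and $s=4$, although none of its three covering blocks is elementary. Theorem 2 (ii) excludes this. Indeed, substituting $add$ for $x$ and $d$ for $x'$ and $x''$ in that example gives a string outside all three languages. The statement that it illustrates, Lemma 14 of [5], remains true by Theorem 2 (ii) with $W=\Sigma^+$.

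## 5. Compactness over Smaller Alphabets

In this section, $W$ is an arbitrary subset of $\Sigma^+$. We measure it by its *upper density*

$$\rho(W)=\limsup_{n\to\infty}\frac{\sharp(W\cap\Sigma^n)}{s^n}.$$

The set of all strings other than Christoffel words has upper density $1$. We show that no set of upper density $1$ allows a further reduction of the alphabet, and we determine the trade-off.

### 5.1 Covering Patterns from a Dense Set of Blocks

Let $\omega\in\Sigma^{\mathbb Z}$ have independent, uniformly distributed symbols, and let $\tau$ be the shift $(\tau\omega)[i]=\omega[i+1]$. We use the standard facts that $\tau$ is mixing and ergodic [11]. That is, for all events $E,F$ and every event $G$ with $\Pr(G)>0$,

$$\lim_{n\to\infty}\Pr(F\cap\tau^{-n}E)=\Pr(F)\Pr(E),\qquad \lim_{n\to\infty}\Pr\Bigl(\bigcup_{i=0}^{n-1}\tau^{-i}G\Bigr)=1. \tag{4}$$

**Lemma 6:** Let $\rho(W)\ge\delta>0$. There are sets $A,B\subseteq\Sigma$ with $\sharp A\cdot\sharp B\ge\delta s^2$, and an NAV regular pattern $p$ containing $x$, with the following property. Let $Z$ be any one of the sets

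$$a\Sigma^*\ \ (a\in A),\qquad \Sigma^*b\ \ (b\in B),\qquad \{z\}\ \ (z\in\Sigma\cup\Sigma^2).$$

Then some NAV regular pattern $q_Z$ with all blocks in $W$ satisfies $p\not\preceq q_Z$, and $p\{x:=z\}\preceq q_Z$ for every $z\in Z$.

**Proof.** Call a finite interval $I\subseteq\mathbb Z$ a *$W$-interval* if the string $\omega[I]$ belongs to $W$. Let $E$ be the event that infinitely many $W$-intervals end at $0$. Let $F$ be the event that infinitely many begin at $0$.

*Claim* 1. $\Pr(E)\Pr(F)\ge\delta$.

*Proof of Claim* 1. Let $E_N$ and $F_N$ be the events that some $W$-interval of length at least $N$ ends at $0$ and begins at $0$, respectively. If $n\ge N$ and $\omega[0..n-1]\in W$, then $\omega\in F_N\cap\tau^{-(n-1)}E_N$. By Eq. (4), $\rho(W)\le\Pr(E_N)\Pr(F_N)$. As $N\to\infty$, these events decrease to $E$ and $F$. (*End of Proof of Claim* 1)

*Claim* 2. Almost surely, infinitely many $W$-intervals contain $0$.

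*Proof of Claim* 2. Let $G_N$ be the event that no $W$-interval of length at least $N$ contains $0$. For $n\ge N$, the event $\bigcup_{i=0}^{n-1}\tau^{-i}G_N$ excludes $\omega[0..n-1]\in W$. If $\Pr(G_N)>0$, then Eq. (4) gives $\rho(W)=0$, a contradiction. Hence $\Pr(G_N)=0$ for all $N$. (*End of Proof of Claim* 2)

Call an interval $I$ of length $n$ *isolated* if $\omega[I+d]\neq\omega[I]$ for all $0<|d|\le n$. Every other occurrence of $\omega[I]$ is then separated from $I$ by at least one position.

*Claim* 3. Almost surely, all but finitely many intervals containing $0$ are isolated.

*Proof of Claim* 3. For $d\ne0$, the equality $\omega[I+d]=\omega[I]$ determines $n$ distinct symbols from earlier ones, so it has probability $s^{-n}$. The expected number of non-isolated intervals containing $0$ is therefore at most $\sum_{n\ge1}2n^2s^{-n}<\infty$. (*End of Proof of Claim* 3)

Now let $U$ be a uniformly random left-infinite string, and let $V$ be an independent, uniformly random right-infinite string. For $z\in\Sigma\cup\Sigma^2$, index $UzV$ so that $z$ begins at position $0$. This sequence is distributed as $\omega$ conditioned on an event of positive probability. Hence, almost surely, the conclusions of Claims 2 and 3 hold for all these sequences. Put

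$$A=\{a\in\Sigma\mid UaV\in E\},\qquad B=\{b\in\Sigma\mid UbV\in F\}.$$

The set $A$ depends only on $U$, and $B$ depends only on $V$. Thus the expectation of $\sharp A\cdot\sharp B$ is $s^2\Pr(E)\Pr(F)\ge\delta s^2$. Fix $U$ and $V$ for which those conclusions hold and $\sharp A\cdot\sharp B\ge\delta s^2$.

For each set $Z$ in the statement, let $z_0$ be its shortest element. Choose an isolated $W$-interval of $Uz_0V$ that contains $0$. Choose it to end at $0$ if $Z=a\Sigma^*$, and to begin at $0$ if $Z=\Sigma^*b$. Let $w_Z\in W$ be the string on this interval. Take a non-empty finite suffix $U_0$ of $U$ and a non-empty finite prefix $V_0$ of $V$, so long that each chosen interval lies within the corresponding $U_0z_0V_0$. Define

$$p=y\,U_0\,x\,V_0\,y'.$$

For every $z\in Z$, the string $U_0zV_0$ has an occurrence of $w_Z$ that meets $z$ and is separated from all occurrences of $w_Z$ inside $U_0$ or inside $V_0$. For $z=z_0$, this is isolation. For a longer $z\in a\Sigma^*$, take the occurrence that ends at the first symbol of $z$. Its position relative to $U_0$ is unchanged, and the rest of $z$ separates it from $V_0$. The case $Z=\Sigma^*b$ is symmetric.

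Let $q^{(j)}=y_0w_Zy_1\cdots w_Zy_j$, with $j$ copies of $w_Z$. Take the largest $j\ge0$ with $p\preceq q^{(j)}$, and put $q_Z=q^{(j+1)}$. Then $p\not\preceq q_Z$. The $j$ occurrences that witness $p\preceq q^{(j)}$ lie inside $U_0$ and $V_0$. Adding the occurrence just described gives $p\{x:=z\}\preceq q_Z$ for every $z\in Z$. □

### 5.2 The Largest Density Allowing Compactness

**Theorem 3:** Let $2\le s\le k$. If $\mathcal N^k(W)$ is compact, then

$$\rho(W)\le(1-1/s)^2.$$

The set of strings that neither begin nor end with a fixed symbol $c$ attains this bound, and it gives compactness for every $k$.

**Proof.** Suppose that $\rho(W)>(1-1/s)^2$, and apply Lemma 6 with $\delta=\rho(W)$. Then $\sharp A\cdot\sharp B>(s-1)^2$, so $A=\Sigma$ or $B=\Sigma$. In the first case, let $Q$ consist of the patterns $q_{a\Sigma^*}$ for $a\in\Sigma$. In the second, use the patterns $q_{\Sigma^*b}$ for $b\in\Sigma$. Then $\sharp Q\le s\le k$, $L(p)\subseteq L(Q)$ and $p\not\sqsubseteq Q$. Hence the class is not compact.

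The stated set has upper density $(1-1/s)^2$. Given finitely many of its members, let $N$ exceed all their lengths. If one of them hit $c^N$, its first or last symbol would lie in $c^N$, which is impossible. Lemma 2 with $R=\Sigma^+$ gives compactness. □

### 5.3 The Smallest Alphabet Allowing the Length-Two Test

The construction in Theorem 3 uses arbitrarily long substitutions. For substitutions of length at most two, the threshold has order $\sqrt k$.

**Theorem 4:** Let $0<\delta<1$ and $\gamma=1-\sqrt\delta$.

(i) If $\rho(W)\ge\delta$ and $\mathcal N^k(W)$ is 2-testable, then $k<\gamma^2s^2+2s$. In particular,

$$s>\frac{\sqrt k}{\gamma}-\frac1{\gamma^2}.$$

(ii) If $s\ge(\sqrt k+3)/\gamma$, then $\mathcal N^k(W)$ is 2-testable for some $W$ with $\sharp(W\cap\Sigma^m)\ge\delta s^m$ for every $m\ge1$.

**Proof.** (i) Take $A$, $B$ and $p$ from Lemma 6, and put $\alpha=\sharp A$ and $\beta=\sharp B$. The following sets cover $\Sigma\cup\Sigma^2$:

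$$a\Sigma^*\ (a\in A),\qquad \{a\}\ (a\notin A),\qquad \Sigma^*b\ (b\in B),\qquad \{ab\}\ (a\notin A,\ b\notin B).$$

Let $Q$ consist of the corresponding patterns $q_Z$. Then $S_2(p)\subseteq L(Q)$ and $p\not\sqsubseteq Q$. By 2-testability, $\sharp Q>k$. Since $\alpha+\beta\ge2\sqrt{\alpha\beta}$ and $\delta s^2\le\alpha\beta\le s^2$, we obtain

$$k<s+\beta+(s-\alpha)(s-\beta)\le2s+\bigl(s-\sqrt{\alpha\beta}\bigr)^2\le2s+\gamma^2s^2.$$

The last expression is less than $(\gamma s+1/\gamma)^2$, which gives the bound on $s$.

(ii) Put $\lambda=\lfloor\sqrt k\rfloor+1$. Then $\lambda^2>k$ and $\lambda+2\le\gamma s$. Fix $C\subseteq\Sigma$ with $\sharp C=\lambda$. Call $w\in\Sigma^m$ *repetitive* if Eq. (2) holds for some $i$ and $d$ with $2\le i<i+d\le m-2$. Let $W$ consist of the strings that are not repetitive and whose first and last symbols lie outside $C$.

Consider $w\in W$ of length $m$ in any context. An alignment that contributes a string of $C^2$ cannot involve the first or last symbol of $w$, so it lies in $\{2,\dots,m-2\}$. Two such alignments would make $w$ repetitive. Thus $w$ hits at most one string of $C^2$. Since $\sharp C^2>k$, Lemma 2 with $R=C^2$ gives 2-testability.

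It remains to count the strings in $W$. In the definition of a repetitive string, put $r=m-d$. Then $r\ge4$, and there are $r-3$ choices of $i$. For each choice, Eq. (2) determines $r-2$ distinct symbols from earlier ones. Hence the proportion of repetitive strings in $\Sigma^m$ is at most

$$\sum_{r\ge4}(r-3)s^{-(r-2)}=\frac1{(s-1)^2}.$$

Moreover, $1-\lambda/s\ge\sqrt\delta+2/s\ge\sqrt\delta+1/(s-1)$. Therefore

$$\frac{\sharp(W\cap\Sigma^m)}{s^m}\ge\Bigl(1-\frac\lambda s\Bigr)^2-\frac1{(s-1)^2}\ge\delta$$

for every $m\ge1$. □

## 6. Conclusion

We have determined how far restrictions on the blocks of the covering patterns can lower the bound $k+2$ of Taketa et al. [5]. As long as all single symbols are allowed as blocks, exactly one constant symbol can be saved. The blocks to be removed are the Christoffel words for the length-two test, and the elementary ones for compactness. Any further saving requires the removal of a positive proportion of all blocks. We found this proportion exactly for compactness. For the length-two test at a fixed density, we found the least alphabet size up to an additive constant.

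Our lower bounds let the tested pattern $p$ have blocks outside $W$. The positive results also hold when $p$ is restricted, but the optimal thresholds may then be smaller, and we leave them open. It also remains to find the exact optimal density for 2-testability at each pair $(k,s)$, and the counterpart of Theorem 4 for substitutions of length at most $n$ with $n\ge3$.

## References

[1] D. Angluin, "Finding Patterns Common to a Set of Strings," Journal of Computer and System Sciences, 21(1):46–62, 1980.

[2] H. Arimura, T. Shinohara and S. Otsuki, "Finding Minimal Generalizations for Unions of Pattern Languages and Its Application to Inductive Inference from Positive Data," in Proc. STACS '94, Springer LNCS 775, pp.649–660, 1994.

[3] H. Arimura and T. Shinohara, "Strong Compactness of Containment for Unions of Regular Pattern Languages (in Japanese)," RIMS Kôkyûroku, vol.950, pp.246–249, 1996.

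[4] M. Sato, Y. Mukouchi and D. Zheng, "Characteristic Sets for Unions of Regular Pattern Languages and Compactness," in Proc. ALT '98, Springer LNAI 1501, pp.220–233, 1998.

[5] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki and T. Miyahara, "Compactness of Finite Unions of Regular Patterns and Regular Patterns without Adjacent Variables," manuscript.

[6] Y. Mukouchi, "Characterization of Pattern Languages," in Proc. ALT '91, Ohmusha, pp.93–104, 1991.

[7] N. Chandgotia, B. Marcus, J. Richey and C. Wu, "Shifts of Finite Type Obtained by Forbidding a Single Pattern," arXiv:2409.09024, 2024.

[8] S.M. Mousawi and S. Zilles, "Positive Characteristic Sets for Relational Pattern Languages," arXiv:2511.12039, 2025.

[9] G. Pirillo, "A New Characteristic Property of the Palindrome Prefixes of a Standard Sturmian Word," Séminaire Lotharingien de Combinatoire, 43, Article B43f, 1999.

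[10] C. Reutenauer, From Christoffel Words to Markoff Numbers, Oxford University Press, 2019.

[11] P. Walters, An Introduction to Ergodic Theory, Graduate Texts in Mathematics 79, Springer, 1982.
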